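# A SHORT PROOF THAT DUPLICATE-FREE CUBE-TRACE CLIQUES DETECT VC DIMENSION EXACTLY UP TO ORDER THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korea Superintelligence Labs proved that a cube-trace clique of size $2^m$ in the duplicate-free contradiction graph of a class $H\subseteq\{0,1\}^X$ forces $\mathrm{VC}(H)\ge m$ for $m=2,3$, and for no $m\ge4$. Their proof uses a classification of supports at $m=2$ and a computer census of 16,139 subcube partitions at $m=3$. We replace both by one short argument that needs no computation. Flipping a concept at one or two points shows that a counterexample of any order has $|X|=m+1$. Order two is then immediate, and order three follows by counting the edges of the 3-cube. For $m\ge4$ we check directly a member of their family of counterexamples, with $m+1$ points, $2^m$ concepts and VC dimension $m-1$. The argument also answers their question whether the supports of a cube-trace clique always span at most $m+1$ points: they do.

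## 1. Introduction

The contradiction graph $G_m(H)$ of a class $H\subseteq\{0,1\}^X$ was introduced by Alon, Moran, Schefler and Yehudayoff [2]. It joins two realizable samples of length $m$ when they disagree at some point. Campbell, Ibaibarriaga and Reyzin [1] showed that $\mathrm{VC}(H)\ge m$ exactly when this graph has a *cube-trace clique*: a clique that can be identified with $\{0,1\}^m$ so that its members not adjacent to any given vertex form a subcube. Their proof tests the clique against samples that repeat a single point $m$ times. Those samples are absent from the duplicate-free graph $G_m^{\neq}(H)$, which raises the following question.

**Question 1.1.** Does a cube-trace clique of size $2^m$ in $G_m^{\neq}(H)$ force $\mathrm{VC}(H)\ge m$?

Korea Superintelligence Labs [3] settled this for every $m$. We give a simpler proof of their theorem, which has two halves. The first includes the trivial order $m=1$.

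**Theorem** ($m\le3$; Theorem 5.1)**.** *Let $m\in\{1,2,3\}$, let $X$ be an arbitrary set, and let $H\subseteq\{0,1\}^X$. A cube-trace clique of size $2^m$ in $G_m^{\neq}(H)$ forces $\mathrm{VC}(H)\ge m$.*

Every labeling $f$ of $X$ extends exactly one member of the clique, so the clique defines a map $\pi\colon\{0,1\}^X\to\{0,1\}^m$. We follow $\pi(h)$ as the labels of a concept $h$ are flipped. Single flips reach all the neighbours of $\pi(h)$. If a neighbour has a different support, then the flips at two suitable points give exactly three values of $\pi$, and no subcube has three elements. This forces $|X|=m+1$. We then colour each member of the clique by the point it omits. The cubes of dimension at most three are too small for the colouring that a counterexample would require.

**Theorem** ($m\ge4$; Theorem 6.1)**.** *For each $m\ge4$, some class $H$ of $2^m$ concepts on $m+1$ points has $\mathrm{VC}(H)=m-1$ and a cube-trace clique of size $2^m$ in $G_m^{\neq}(H)$.*

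We claim no new construction for this half. Our example belongs to the family $K(m,c,\gamma)$ of [3, Section 11.1], where a direct verification is also given, and at $m=4$ it is their class $H_4$. We choose a member with only two exceptional concepts, which shortens the verification. The induction of [3, Section 10] is not needed.

The contribution is the proof of the first half, and several of its ingredients have precedents. The partition in Lemma 3.1 is [3, Proposition 7.1]; it is the equality case of the bound $2^m$ on clique size in [2]. Traces are intersected, as in Lemma 3.2, in the proof of [3, Theorem 10.2], where the purpose is to build counterexamples. The case $m=4$, $|X|=5$ of Lemma 3.3 is used to set up a computation in [3, Section 11.3]. Step (A) of Section 5 is the familiar opening of the proof of Bondy's theorem [4]. Finally, the revised version of [1] answers Question 1.1 positively for infinite $X$, by padding samples with unused points; Corollary 4.2 does so whenever $|X|\ne m+1$. All the facts we use are proved below.

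## 2. Preliminaries

Fix a set $X$, a class $H\subseteq\{0,1\}^X$ and an integer $m\ge1$. For $f\in\{0,1\}^X$ and $x\in X$, let $f^x$ be $f$ with its value at $x$ flipped, and put $f^{xy}=(f^x)^y$. A set $R\subseteq X$ is *shattered* if the restrictions $h|_R$, $h\in H$, include all labelings of $R$. The supremum of the sizes of finite shattered sets is $\mathrm{VC}(H)$.

2.1. **Samples and the graph.** A *sample* will mean a labeling $S\colon R\to\{0,1\}$ of an $m$-element set $R\subseteq X$, its *support*. It is *realizable* if some $h\in H$, called a *realizer*, extends it. Two samples *contradict* if they differ at a common point of their supports, or equivalently if no $f\in\{0,1\}^X$ extends both. The vertices of $G_m^{\neq}(H)$ are the realizable samples, and its edges are the contradicting pairs. In [1, 3] the entries of a sample are also ordered. The order affects neither realizability nor contradiction, so we omit it.

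2.2. **The cube and traces.** Elements of $\{0,1\}^m$ are called *nodes*. Two nodes are *neighbours*, and form an *edge*, if they differ in exactly one coordinate. The cube is connected and has no triangles. A *subcube* is a nonempty set of nodes obtained by fixing some coordinates and leaving the others free. Its size is a power of two, and the subcubes of size two are the edges. A nonempty intersection of subcubes is a subcube, since it fixes exactly the coordinates fixed by at least one of them.

**Definition 2.1** ([1, 3])**.** A *cube-trace clique* of $G_m^{\neq}(H)$ is a family $(S_\sigma)_{\sigma\in\{0,1\}^m}$ of pairwise contradicting realizable samples such that, for every realizable sample $T$, the *trace*
$$M(T)=\{\sigma: S_\sigma\text{ does not contradict }T\}$$
is a subcube. We write $R_\sigma$ for the support of $S_\sigma$.

## 3. A clique is a map onto the cube

**Lemma 3.1.** *If the samples $(S_\sigma)_{\sigma\in\{0,1\}^m}$ pairwise contradict, then every $f\in\{0,1\}^X$ extends exactly one of them.*

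*Proof.* Let the union of the supports have $n$ points. Each $S_\sigma$ extends to $2^{n-m}$ labelings of that union. These $2^m$ sets of labelings are disjoint, so they partition all $2^n$ labelings. □

Let $\pi(f)$ be the index of the sample that $f$ extends. Directly from the definitions,
$$\pi(f^x)=\pi(f)\iff x\notin R_{\pi(f)},\tag{1}$$
$$M(T)=\{\pi(f): f\in\{0,1\}^X\text{ extends }T\}.\tag{2}$$

From here to the end of Section 5, $(S_\sigma)$ is a cube-trace clique of $G_m^{\neq}(H)$.

**Lemma 3.2.** *Let $h\in H$, and let $D\subseteq X$ satisfy $|X\setminus D|\ge m$. Then*
$$P(h,D)=\{\pi(f): f\in\{0,1\}^X\text{ agrees with }h\text{ outside }D\}$$
*is a subcube.*

*Proof.* A node $\sigma$ lies in $P(h,D)$ exactly when $S_\sigma$ agrees with $h$ on $R_\sigma\setminus D$. The $m$-element subsets of $X\setminus D$ cover $X\setminus D$, so
$$P(h,D)=\bigcap_{R\subseteq X\setminus D,\ |R|=m}M(h|_R).$$
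This is an intersection of subcubes, and it contains $\pi(h)$. □

**Lemma 3.3** (one flip)**.** *Suppose $|X|>m$. Let $h\in H$ and $\sigma=\pi(h)$. Then $x\mapsto\pi(h^x)$ is a bijection from $R_\sigma$ onto the neighbours of $\sigma$.*

*Proof.* For $x\in R_\sigma$, the subcube $P(h,\{x\})=\{\sigma,\pi(h^x)\}$ has two elements by (1). So $\pi(h^x)$ is a neighbour of $\sigma$.

Suppose $\pi(h^x)=\pi(h^y)=\tau$ for distinct $x,y\in R_\sigma$. Then $S_\tau$ has two extensions that differ at $x$, so $x\notin R_\tau$. Applying (1) to $h^x$ gives $\pi(h)=\pi(h^x)$, a contradiction. The map is therefore injective, and both sets have $m$ elements. □

## 4. The supports of neighbouring members

**Lemma 4.1** (two flips)**.** *Let $\sigma,\tau$ be neighbours, let $x\in R_\sigma\setminus R_\tau$, and let $h\in H$ realize $S_\sigma$. Then $|X|=m+1$ and $h^x\notin H$.*

*Proof.* Since $X\supseteq R_\tau\cup\{x\}$, we have $|X|>m$. By Lemma 3.3, $\tau=\pi(h^y)$ for some $y\in R_\sigma$. As $x\notin R_\tau$, (1) gives $\pi(h^{xy})=\tau$. In particular $y\ne x$, because $\pi(h)\ne\tau$. By Lemma 3.3 again, $\rho=\pi(h^x)$ is a neighbour of $\sigma$ other than $\tau$. Thus $\pi$ sends
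$$h,\ h^x,\ h^y,\ h^{xy}\qquad\text{to}\qquad\sigma,\ \rho,\ \tau,\ \tau.$$

If $|X|\ge m+2$, then Lemma 3.2 makes $P(h,\{x,y\})=\{\sigma,\rho,\tau\}$ a subcube with three elements. If $h^x\in H$, then it makes $P(h^x,\{y\})=\{\rho,\tau\}$ an edge, so that $\sigma,\rho,\tau$ form a triangle. Both are impossible. □

**Corollary 4.2.** *If $|X|\ne m+1$, then all the $S_\sigma$ have the same support, and $\mathrm{VC}(H)\ge m$.*

*Proof.* By Lemma 4.1 neighbours have equal supports, so all supports are equal by connectedness. The $S_\sigma$ are then $2^m$ distinct realizable labelings of one $m$-element set, which is therefore shattered. □

## 5. Orders two and three

**Theorem 5.1.** *Let $m\in\{1,2,3\}$, let $X$ be an arbitrary set, and let $H\subseteq\{0,1\}^X$. A cube-trace clique of size $2^m$ in $G_m^{\neq}(H)$ forces $\mathrm{VC}(H)\ge m$.*

*Proof.* Suppose $\mathrm{VC}(H)<m$. By Corollary 4.2, $|X|=m+1$. The *colour* of a node $\sigma$ is the unique point of $X\setminus R_\sigma$. Fix a realizer $h_\sigma$ of each $S_\sigma$; these concepts are distinct, since $\pi(h_\sigma)=\sigma$. Call an edge $\{\sigma,\tau\}$ of the cube an *$x$-edge* if $h_\tau=h_\sigma^x$. We make three observations.

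(A) *For every $x\in X$ there is an $x$-edge.* The $m$-element set $X\setminus\{x\}$ is not shattered, so two of the $2^m$ realizers agree on it. That is, $h_\tau=h_\sigma^x$ for some $\sigma\ne\tau$. By Lemma 3.2, $\{\sigma,\tau\}=P(h_\sigma,\{x\})$ is an edge.

(B) *No node of colour $x$ is an end of an $x$-edge or a neighbour of such an end.* Let $\sigma$ be an end of an $x$-edge. Then $x\in R_\sigma$ by (1). Also $h_\sigma^x\in H$, so Lemma 4.1 gives $x\in R_\tau$ for every neighbour $\tau$ of $\sigma$.

(C) *An edge $\{\sigma,\tau\}$ whose ends have different colours is a $y$-edge for some $y$.* Let $S_\sigma$ and $S_\tau$ contradict at $y$. By Lemma 3.3 a single flip turns $h_\sigma$ into an extension of $S_\tau$, and that flip must be at $y$. So $h_\sigma$ and $h_\tau$ agree on $R_\tau\setminus\{y\}$, and by symmetry on $R_\sigma\setminus\{y\}$. The colours differ, so $R_\sigma\cup R_\tau=X$. Hence $h_\tau=h_\sigma^y$.

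*Case $m\le2$.* The ends of any edge, together with their neighbours, make up the whole cube. By (A) and (B) no colour can occur, which is absurd.

*Case $m=3$.* The ends of any edge, together with their neighbours, make up the whole cube except the antipodal edge. By (A) and (B), each of the four colour classes lies within an edge. They cover eight nodes, so each class *is* an edge. Thus exactly four of the twelve edges have ends of the same colour. By (C), each of the other eight is an $x$-edge for some $x$. But by (B) an $x$-edge must be antipodal to the class of colour $x$, so there is at most one for each of the four points $x$. This gives $8\le4$, a contradiction. □

## 6. Every order $m\ge4$: a direct counterexample

**Theorem 6.1.** *For each $m\ge4$, some class $H$ of $2^m$ concepts on $m+1$ points has $\mathrm{VC}(H)=m-1$ and a cube-trace clique of size $2^m$ in $G_m^{\neq}(H)$.*

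*Proof.* Take $X=\{y_1,\dots,y_{m-1},a,b\}$. Write a labeling of $X$ as $(v,s,t)$, where $v\in\{0,1\}^{m-1}$ lists the values at the $y_i$, and $s,t$ are the values at $a,b$. Let $|v|$ be the number of ones in $v$, and let $\mathbf 0,\mathbf 1$ be the two constant vectors.

*The clique.* For $(v,\beta)\in\{0,1\}^{m-1}\times\{0,1\}$, let $S_{v,\beta}$ label the $y_i$ by $v$, and let it give the label $\beta$ to $a$ if $|v|\le1$ and to $b$ if $|v|\ge2$. These samples pairwise contradict, and
$$\pi(v,s,t)=\begin{cases}(v,s)&\text{if }|v|\le1,\\ (v,t)&\text{if }|v|\ge2.\end{cases}$$

*The class.* Start with the $2^m$ labelings $(v,\beta,\beta)$. Replace $(\mathbf 0,1,1)$ by $(\mathbf 0,1,0)$ and $(\mathbf 1,1,1)$ by $(\mathbf 1,0,1)$, and call the result $H$. Neither replacement changes the value of $\pi$, so $\pi$ maps $H$ bijectively onto $\{0,1\}^m$. Hence $|H|=2^m$ and every $S_{v,\beta}$ is realizable.

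*The traces.* A realizable sample is the restriction of some $h=(v,s,t)\in H$ to some set $X\setminus\{x\}$. By (2) its trace is $\{\pi(h),\pi(h^x)\}$, so it suffices to show that flipping $x$ changes at most one coordinate of $\pi(h)$. If $x\in\{a,b\}$, only the last coordinate can change. If $x=y_i$, one coordinate of $v$ changes, and we claim that the last coordinate of $\pi(h)$ does not. This is clear when $s=t$. For the two exceptional concepts, $|v|$ moves from $0$ to $1$, or from $m-1$ to $m-2\ge2$. In both cases the same line of the formula for $\pi$ applies before and after the flip.

*The VC dimension.* All the labelings $(v,0,0)$ belong to $H$, so $\{y_1,\dots,y_{m-1}\}$ is shattered. Since $|H|=2^m$, an $m$-element set $X\setminus\{x\}$ is not shattered if two concepts differ only at $x$. For $x=y_i$ there is such a pair among the $(v,0,0)$. For $x=a$ take $(\mathbf 0,0,0)$ and $(\mathbf 0,1,0)$, and for $x=b$ take $(\mathbf 1,0,0)$ and $(\mathbf 1,0,1)$. Hence $\mathrm{VC}(H)=m-1$. □

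## 7. What remains open

Section 13 of [3] asks whether the supports of a cube-trace clique of $G_m^{\neq}(H)$ always span at most $m+1$ points. Corollary 4.2 answers yes: either the supports coincide, or the whole domain has $m+1$ points.

Two other questions asked there are whether such a clique forces $\mathrm{VC}(H)\ge m-1$, and whether every counterexample comes from the family $K(m,c,\gamma)$. We do not address these, beyond noting that Corollary 4.2 reduces both to the case $|X|=m+1$.
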